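# A Polynomial Algorithm for a Class of 0–1 Fractional Programming Problems Involving an Unknown Function, with an Application to Additive Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the maximization of $\varphi\big(v(x)/\rho\circ w(x)\big)$ over $\{0;1\}^n$ when the objective function and $w$ can be evaluated but $v$ cannot. We assume that $v$ and $-\rho\circ w$ are supermodular, that $v$ is nonnegative unless $\rho$ is constant, that $1\le w\le W$, and that $\rho$ is concave, increasing and nonnegative on $[0;W]$ with $\rho(1)>0$. We give a randomized algorithm that finds an exact optimal solution with high probability, in time polynomial in $n$ and $W$, in two situations. In the first, $\rho$ is known and $\varphi$ is an unknown increasing function that is either quasisymmetric with a fixed constant, or convex or concave with a polynomially bounded ratio of slopes. In the second, $\varphi$ is the identity and $\rho$ is unknown. In particular, any real-valued submodular function can be minimized in randomized polynomial time from values distorted by an unknown increasing bi-Lipschitz map with fixed constants. The unknown function is never estimated. We apply the result to additive clustering.

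**Keywords** 0–1 fractional programming • Submodular function • Polynomial algorithm • Composite functions • Unknown link function

## 1 Introduction

This paper is about the black-box 0–1 fractional programming problem

$$(BFP)\qquad \max_{x\in B_n}\ G(x)=\varphi\big(f(x)\big),\qquad f(x)=\frac{v(x)}{\rho\circ w(x)},$$

where $B_n=\{0;1\}^n$. An oracle returns $G(x)$ and $w(x)$. The values of $v$ are not available.

Hansen and Meyer [12] showed that certain composite fractional programs built from supermodular functions are polynomially solvable. Their algorithm computes a short list of candidates from the inner functions, and uses the composite objective only to choose among them. It therefore needs to see through the composition. We ask whether it is enough to know that such a decomposition exists.

We make the following assumptions on the ratio:

(H1) $v$ and $-\rho\circ w$ are supermodular on $B_n$, and $v\ge 0$ unless $\rho$ is constant;

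(H2) $1\le w\le W$ for a given $W\ge2$, and $\rho$ is concave and increasing on $[0;W]$, with $\rho(0)\ge0$ and $\rho(1)>0$.

On the outer function we assume:

(H3) $\varphi$ is continuous and strictly increasing on $conv(f(B_n))$, and one of the following holds on this interval:

(H3a) $\varphi$ is *quasisymmetric* with a fixed, given constant $\kappa$, that is
$$\frac1\kappa\le\frac{\varphi(t+s)-\varphi(t)}{\varphi(t)-\varphi(t-s)}\le\kappa\qquad(s>0);$$

(H3b) $\varphi$ is convex or concave, and any two of its difference quotients are within a given factor $M$ of each other.

Condition (H3a), due to Beurling and Ahlfors [1], involves neither smoothness nor convexity. It covers increasing bi-Lipschitz maps with fixed constants, increasing polynomials of bounded degree, and the powers $t^a$ on $t\ge0$ with $a$ in a fixed compact subset of $(0;+\infty)$.

Our main results are the following.

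**Theorem 1.** *Assume (H1)–(H3), with $\rho$ known and $\varphi$ unknown. Then an optimal solution of (BFP) can be found with probability at least $1-\delta$. The time is polynomial in $n$, $W$ and $\log(1/\delta)$ under (H3a), with a degree depending on $\kappa$. It is polynomial in $n$, $W$, $M$ and $\log(1/\delta)$ under (H3b).*

**Theorem 2.** *Assume (H1) and (H2), with $\varphi$ the identity and $\rho$ unknown. Then an optimal solution of (BFP) can be found with probability at least $1-\delta$, in time polynomial in $n$, $W$ and $\log(1/\delta)$.*

Time counts oracle calls, arithmetic operations, comparisons and draws of exponential random variables. It does not depend on the size of the values of $v$, which may be arbitrary real numbers. Section 5.2 shows that polynomially many digits of each random variable suffice.

The most basic case of Theorem 1 is $\rho\equiv w\equiv1$. After a change of sign it reads as follows.

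**Corollary 1.** *Let $h$ be any real-valued submodular function on $B_n$. Let $\varphi$ be an unknown function satisfying (H3) on $conv(h(B_n))$, with $\kappa$ fixed or $M$ polynomial in $n$. Then an exact minimizer of $h$ can be found with high probability, in time polynomial in $n$, from the values of $\varphi\circ h$.*

We know of no earlier polynomial algorithm for this problem, even when all slopes of $\varphi$ lie between 1 and 2. The obvious approaches fail for three reasons.

- The composite function need not be supermodular. Take $v=x_1-x_2$ and $\varphi$ strictly convex.
- The function $\varphi$ cannot be recovered from the oracle. For instance, every convex function of $\sum_i x_i$ is supermodular, so many pairs $(\varphi,v)$ give the same objective.
- The candidates for $\varphi$ cannot be enumerated. At accuracy $1/n$ there are exponentially many.

Our algorithm instead builds one family of chains that contains an approximate optimality certificate for whichever admissible function is the true one. The coefficients of this certificate depend on the unknown function and are never computed.

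Theorem 2 applies to the composite problem of [12], $\max\,\varphi_0\circ v_0/\rho\circ w$. Suppose that (H2) holds, that $v_0$ and $-w$ are monotone and supermodular, and that $\varphi_0$ is convex, increasing and nonnegative. Then (H1) holds for $v=\varphi_0\circ v_0$ by a result of Topkis [24] (see [12, Proposition 1]). So the problem can be solved without knowing any of $\varphi_0$, $\rho$ and $v_0$.

Section 2 recalls the tools we need and reviews earlier work. Section 3 presents the algorithm and proves Theorems 1 and 2. Section 4 treats additive clustering. Limitations and extensions are discussed in Sect. 5, and open questions in Sect. 6.

## 2 Definitions and Related Works

### 2.1 Submodularity and Greedy Vectors

A function $h$ is *submodular* if $h(x\wedge y)+h(x\vee y)\le h(x)+h(y)$ for all $x,y$, and *supermodular* if $-h$ is submodular. The word "increasing" is used in the weak sense. We identify 0–1 vectors with sets when convenient.

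Let $N$ be a set of $\nu$ elements, and let $F:2^N\to\mathbb R$ vanish at $\emptyset$ and at $N$. An order $\pi=(\pi_1,\dots,\pi_\nu)$ of $N$ has *prefixes* $S_k=\{\pi_1,\dots,\pi_k\}$. Its *greedy vector* $g^\pi(F)\in\mathbb R^N$ has coordinate $F(S_k)-F(S_{k-1})$ at $\pi_k$. It is linear in $F$.

**Proposition 1 (Edmonds [6], Lovász [18]).**

*a) If $F$ is submodular, then $\sum_{u\in S}g^\pi_u(F)\le F(S)$ for every order $\pi$ and every $S\subseteq N$.*

*b) For $z\in\mathbb R^N$, let $\pi$ sort $z$ in decreasing order. For any $F$, submodular or not,*
$$\hat F(z)=\langle g^\pi(F),z\rangle=\sum_{k=1}^{\nu-1}(z_{\pi_k}-z_{\pi_{k+1}})F(S_k)$$
*is a continuous function of $z$. It is nonnegative if $F$ is nonnegative.*

### 2.2 Sublattices

We add two constant coordinates, $x_0=1$ and $x_{n+1}=0$. A *sublattice* is a nonempty set $\mathcal D\subseteq B_n$ given by constraints $x_i\le x_j$, with $0\le i,j\le n+1$. Delete the fixed variables and merge those that are forced to be equal. Then $\mathcal D$ becomes the family of ideals of a partial order on a set $V$ with $|V|\le n$. Write $\overline S$ for the smallest ideal containing $S\subseteq V$.

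We transfer functions from $\mathcal D$ to all subsets of $N=V\cup\{\top,\bot\}$. Let $\lambda=2n+2$. For $S\subseteq V$ put
$$\begin{aligned}
\chi_0(S)&=\lambda|S|, & \chi_0(S\cup\{\top\})&=2\,|\overline S\setminus S|,\\
\chi_0(S\cup\{\bot\})&=\lambda(|V|+1), & \chi_0(S\cup\{\top,\bot\})&=\lambda|V\setminus S|.
\end{aligned}$$
For $h:\mathcal D\to\mathbb R$, let $h^\uparrow(S\cup\{\top\})=h(\overline S)$, and let $h^\uparrow=0$ on the three other types of sets. Both $\chi_0$ and $h^\uparrow$ vanish at $\emptyset$ and $N$. The next lemma is a variant of a standard construction, see Schrijver [19].

**Lemma 1.** *If $h:\mathcal D\to[-1;1]$ is submodular, then $F=\chi_0+h^\uparrow$ is submodular on $2^N$.*

*Proof.* The function $h+2|\cdot|$ is increasing and submodular on $\mathcal D$. We have $\overline{S\cup S'}=\overline S\cup\overline{S'}$ and $\overline{S\cap S'}\subseteq\overline S\cap\overline{S'}$. Hence
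$$F(S\cup\{\top\})=h(\overline S)+2|\overline S|-2|S|$$
is submodular in $S$. Its values lie in $[-1;2n+1]$. On each of the three other types of sets, $F$ is modular in $S$.

The marginal value of $u\in V$ is $\lambda$ when neither $\top$ nor $\bot$ is present. It lies in $[-\lambda;\lambda]$ when exactly one is present, and equals $-\lambda$ when both are. Finally
$$F(S\cup\{\top\})+F(S\cup\{\bot\})\ge\lambda|V|=F(S)+F(S\cup\{\top,\bot\}).$$
All second differences of $F$ are therefore nonpositive. ∎

### 2.3 Optimization with Restricted Access to the Objective

With exact values, a submodular function can be minimized in strongly polynomial time [9, 15, 19]; see Ene and Nguyen [7] for a recent improvement. Fully combinatorial algorithms [14, 16] only add, subtract and compare values. They still form long sums of values, and the signs of these sums are not preserved by an unknown $\varphi$. Algorithms for ratios, from Dinkelbach [5] to [10, 12, 17], evaluate the numerator and the denominator separately.

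The closest earlier work concerns comparison oracles, which hide an arbitrary increasing $\varphi$. Cohen-Addad et al. [3] show that a linear function can be optimized over any subset of $B_n$ with polynomially many comparisons, in possibly exponential time. They give efficient algorithms for several classical problems. Fox and Woodruff [8] minimize a *symmetric* submodular function over the nontrivial sets in polynomial time, with $O(n^3)$ comparisons. Our oracle is stronger than theirs, but the hidden submodular function is unrestricted. Ito [13] and Sho and Ito [21] obtain approximate minimizers from unbiased noisy values and from noisy comparisons with a linear or sigmoid transfer function, respectively.

Several of our ingredients are classical.

- The update in Sect. 3.2 is the one of Blackwell's approachability theorem [2]. A related update is used to learn with an unknown link function in the Isotron algorithm [11].
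- Lemma 2 is an integration by parts in the spirit of Stein [22].
- The passage from approximate to exact solutions by accumulating implications goes back to [9, 15]. Dadush, Végh and Zambelli [4] turned it into a black-box reduction. The version in Sect. 3.4 needs only comparisons.

The step specific to this paper is Proposition 3, which treats an exponentially large family of possible objectives in one polynomial run.

## 3 A New Algorithm

Section 3.1 describes the algorithm up to one procedure, which computes a set of candidates. That procedure is built in Sects. 3.2 and 3.3. The theorems are proved in Sect. 3.4.

### 3.1 Description

A *dyadic interval* is an interval $I=[a;b)$ obtained from $[0;1]$ by repeated halving. It is taken closed when $b=1$. For an increasing function $m$, write $m(I)=m(b)-m(a)$.

Fix constants $C\ge1$ and $0<\tau<1$. An increasing function $m:[0;1]\to[2^{-J};1]$ is *$J$-tame* if $[0;1]$ has a partition into at most $J$ dyadic intervals with the following property. For each part $P$, with left endpoint $a_P$, and each $i\ge0$,
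$$m(I)\le C\tau^i\,m(a_P)\quad\text{for every dyadic } I\subseteq P \text{ of length } 2^{-i}|P|.\tag{1}$$

**Proposition 2.** *There is a randomized procedure CANDIDATES with the following properties. Its input consists of a sublattice $\mathcal D$, oracles for two functions $e,\sigma:\mathcal D\to[0;1]$, an integer $J\ge1$ and a number $\eta\in(0;1/2]$. It returns a set $X\subseteq\mathcal D$ in time $(2^Jn/\eta)^{O(1)}$, where the exponent depends only on $C$ and $\tau$.*

*For each $J$-tame function $m$, the following holds with probability at least $1/2$: every submodular $h:\mathcal D\to[-1;1]$ such that*
$$|h(x)-e(x)\,m(\sigma(x))|\le\eta\qquad\forall x\in X\tag{2}$$
*satisfies $h\ge-5(n+2)\eta$ on the whole of $\mathcal D$.*

The procedure is given neither $m$ nor $h$. We use it as follows, with the parameters $C$, $\tau$ and $J$ specified in Sect. 3.4.

PROCEDURE APPROX$(\mathcal D,\varepsilon,\delta)$

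Step 0. Evaluate $G$ at one point of $\mathcal D$. Set $\eta=\varepsilon/(11W(n+2))$. Perform $\lceil8(1/\eta+\ln(1/\delta))\rceil$ rounds, each consisting of Steps 1 and 2. Return the best point evaluated.

Step 1. Let $x^+$ and $x^-$ be the best and the worst points evaluated so far in this call, and let $\Delta=G(x^+)-G(x^-)$. Define $z(x)$ as the point of $[0;1]$ nearest to $(G(x^+)-G(x))/\Delta$, with $z\equiv0$ if $\Delta=0$.

Step 2. For Theorem 1, put $e=\rho\circ w/\rho(W)$ and $\sigma=z$. For Theorem 2, put $e=z$ and $\sigma=(w-1)/(W-1)$. Run CANDIDATES and evaluate $G$ on the set $X$ that it returns.

Let $\mathcal D_{ij}=\{x\in\mathcal D:x_i=1,\ x_j=0\}$. Call the pair $(i,j)$ *open* if $\emptyset\ne\mathcal D_{ij}\ne\mathcal D$. Open pairs are found by reachability computations, and one exists whenever $|\mathcal D|\ge2$.

ALGORITHM EXACT

Step 0. Set $\mathcal D=B_n$ and $\varepsilon=1/(2W(n+2)^2)$.

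Step 1. If $\mathcal D$ has a single point, return it. Otherwise run APPROX$(\mathcal D_{ij},\varepsilon,\delta/(n+2)^4)$ for each open pair $(i,j)$.

Step 2. Select the pair whose returned point has the smallest value of $G$. Add the constraint $x_i\le x_j$ to $\mathcal D$ and go to Step 1.

### 3.2 Computing a Family of Orders

Submodularity plays no role in this subsection. We are given functions $\chi_0,\dots,\chi_p:2^N\to[0;\Lambda]$ that vanish at $\emptyset$ and $N$. We consider the combinations
$$F_r=\chi_0+\sum_{j=1}^p\frac{\chi_j}{1-r_j},\qquad r\in[0;1)^p.$$
Each index $j\ge1$ has an integer weight $d_j\ge1$, and at most $J2^d$ indices have weight $d$. Given a constant $\zeta>1$ and a number $B\ge1$, call $r$ *admissible* if $r_j\zeta^{d_j}<1$ for all $j$ and
$$\prod_{j=1}^p\big(1-r_j^2\zeta^{2d_j}\big)^{-1}\le B^2.\tag{3}$$

**Proposition 3.** *Random orders $\pi^1,\dots,\pi^K$ of $N$ can be computed in time polynomial in $\nu$, $p$, $\Lambda$, $B$, $2^J$ and $1/\eta$, so that the following holds. For each admissible $r$, with probability at least $1/2$, some convex combination of the vectors $g^{\pi^k}(F_r)$ has Euclidean norm at most $\eta$.*

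#### 3.2.1 The Procedure

Let $y=(y_1,\dots,y_p)$ have independent exponential coordinates of mean 1, and let $\|u\|_2=(\mathbb E\,u(y)^2)^{1/2}$. We use three facts about the Laguerre polynomials $L_k$, see [23, Chap. 5]. They are orthonormal for the weight $e^{-t}$ on $[0;+\infty)$, and
$$L_k-L_k'=\sum_{i=0}^kL_i,\qquad\sum_{k\ge0}s^kL_k(t)=\frac1{1-s}\exp\Big(-\frac{st}{1-s}\Big)\quad(|s|<1).\tag{4}$$
The series converges absolutely and locally uniformly for complex $t$. It may therefore be regrouped and differentiated term by term.

For $\alpha\in\mathbb N^p$, put $L_\alpha(y)=\prod_jL_{\alpha_j}(y_j)$ and $|\alpha|=\sum_jd_j\alpha_j$. Let $\mathcal A=\{\alpha:|\alpha|\le D\}$, where $D$ is chosen below. Since $\sum_j4^{-d_j}\le J$,
$$|\mathcal A|\le4^D\sum_\alpha4^{-|\alpha|}=4^D\prod_j(1-4^{-d_j})^{-1}\le4^De^{2J}.\tag{5}$$

For a smooth function $u$ of $y$ and an order $\pi$, define the vector
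$$\Gamma[u](y,\pi)=u(y)\,g^\pi(\chi_0)+\sum_{j=1}^p\big(u(y)-\partial_ju(y)\big)\,g^\pi(\chi_j).$$

PROCEDURE BALANCE

Step 0. Set $U_\alpha=0\in\mathbb R^N$ for all $\alpha\in\mathcal A$. Perform Steps 1 and 2 for $k=1,\dots,K$.

Step 1. Draw a new sample $y^k$ of $y$. Let $\pi^k$ sort the vector $\sum_{\alpha\in\mathcal A}L_\alpha(y^k)U_\alpha$ in decreasing order, breaking ties by a fixed order of $N$.

Step 2. Replace each $U_\alpha$ by $U_\alpha-\Gamma[L_\alpha](y^k,\pi^k)$.

#### 3.2.2 Properties

The next lemma is the key step. It is where the nonnegativity of the $\chi_j$ is used.

**Lemma 2.** *Fix any vectors $U_\alpha$. Let $Z(y)=\sum_{\alpha\in\mathcal A}L_\alpha(y)U_\alpha$, and let $\pi(y)$ sort $Z(y)$ as in Step 1. Then*
$$\mathbb E\sum_{\alpha\in\mathcal A}\big\langle U_\alpha,\Gamma[L_\alpha](y,\pi(y))\big\rangle\ge0.$$

*Proof.* The sum inside the expectation equals
$$\hat\chi_0(Z(y))+\sum_{j=1}^p\Big(\hat\chi_j(Z(y))-\big\langle g^{\pi(y)}(\chi_j),\partial_jZ(y)\big\rangle\Big).$$
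The first term is nonnegative by Proposition 1b).

For the term of index $j$, fix all coordinates of $y$ except $t=y_j$, and put $H(t)=\hat\chi_j(Z(y))$. The coordinates of $Z$ are polynomials in $t$. Hence finitely many points divide $[0;+\infty)$ into intervals on which $\pi(y)$ is constant. On each of them $H$ is a polynomial, with derivative $\langle g^{\pi(y)}(\chi_j),\partial_jZ\rangle$. Moreover $H$ is continuous and nonnegative by Proposition 1b). The conditional expectation of the term is therefore
$$\int_0^\infty\big(H(t)-H'(t)\big)e^{-t}\,dt=H(0)\ge0.\qquad∎$$

Put $A=(p+1)\Lambda\sqrt\nu$.

**Lemma 3.** *If $u$ is a linear combination of polynomials $L_\alpha$ with $|\alpha|\le s$, then*
$$\Big(\mathbb E\max_\pi\|\Gamma[u](y,\pi)\|^2\Big)^{1/2}\le A(s+1)\|u\|_2.$$

*Proof.* Every vector $g^\pi(\chi_j)$ has norm at most $\Lambda\sqrt\nu$. By (4), $1-\partial_j$ acts on $u$ as a sum of $s+1$ operators. The $i$th of them ($0\le i\le s$) lowers the index $\alpha_j$ by $i$, and sends $L_\alpha$ to zero if $\alpha_j<i$. Each has norm at most 1 by orthonormality. The triangle inequality gives the result. ∎

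#### 3.2.3 Proof of Proposition 3

Let $U=(U_\alpha)_{\alpha\in\mathcal A}$. By Lemmas 2 and 3, one iteration increases $\mathbb E\|U\|^2$ by at most $|\mathcal A|A^2(D+1)^2$. At the end of the procedure we thus have
$$\mathbb E\|U\|\le A(D+1)\sqrt{K|\mathcal A|}.\tag{6}$$

Now fix an admissible $r$. We shall give the order $\pi^k$ the weight $\omega(y^k)$, where
$$\omega(y)=\prod_{j=1}^p\frac1{1-r_j}\exp\Big(-\frac{r_jy_j}{1-r_j}\Big)=\sum_\alpha r^\alpha L_\alpha(y).$$
This function is positive and has mean 1. Since $\omega-\partial_j\omega=\omega/(1-r_j)$,
$$\Gamma[\omega](y,\pi)=\omega(y)\,g^\pi(F_r).\tag{7}$$

Condition (3) says that $\sum_\alpha r^{2\alpha}\zeta^{2|\alpha|}\le B^2$. Hence $\|\omega\|_2\le B$, and the polynomial $\omega_s=\sum_{|\alpha|=s}r^\alpha L_\alpha$ satisfies $\|\omega_s\|_2\le B\zeta^{-s}$. By (7) and Step 2,
$$Y:=\frac1K\sum_{k=1}^K\omega(y^k)\,g^{\pi^k}(F_r)=-\frac1K\sum_{\alpha\in\mathcal A}r^\alpha U_\alpha+\frac1K\sum_{k=1}^K\sum_{s>D}\Gamma[\omega_s](y^k,\pi^k).$$
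Apply the Cauchy–Schwarz inequality and (6) to the first term, and Lemma 3 to the second. This gives
$$\mathbb E\|Y\|\le AB(D+1)\sqrt{|\mathcal A|/K}+AB\sum_{s>D}(s+1)\zeta^{-s}.$$

Choose $D=O(\log(2+AB/\eta))$ so that the second term is at most $\eta/16$. By (5), $|\mathcal A|$ is then polynomial. Next choose a polynomial $K\ge16B^2$ so that the first term is at most $\eta/16$. Neither choice depends on $r$, and BALANCE runs in polynomial time.

By Markov's inequality, $\|Y\|\le\eta/2$ with probability at least $3/4$. By Chebyshev's inequality, $\frac1K\sum_k\omega(y^k)\ge1/2$ with probability at least $1-4B^2/K\ge3/4$. When both events occur, dividing $Y$ by this average gives the required convex combination. ∎

### 3.3 Correctness of the Candidate Set

We first show that a tame function is close to a positive combination of known functions with admissible coefficients. We then identify tame functions.

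*Proof of Proposition 2.* A *guess* consists of a partition of $[0;1]$ into at most $J$ dyadic intervals $P$, together with powers of two $c_P\in[2^{-J};1]$ that increase from left to right. The partitions correspond to binary trees, so there are at most $4^J$ of them. Each has at most $4^J$ sequences $(c_P)$.

Fix a rational $\beta$ with $\tau^{1/4}\le\beta<1$, and let $\ell$ be the least integer with $C\tau^\ell\le\eta$. For a given guess, a *cell of depth $i$* is a dyadic interval $I\subseteq P$ of length $2^{-i}|P|$, where $0\le i\le\ell$. With each cell we associate
$$b_I=(1-\beta)\beta^ic_P,\qquad d_I=i+1,\qquad\chi_I=\big(b_I\,e\,\mathbf 1[\sigma\in I]\big)^\uparrow.$$
There are at most $J2^{\ell+1}$ cells, and at most $J2^{d-1}$ have weight $d$.

For every guess, CANDIDATES runs BALANCE on these functions and the function $\chi_0$ of Sect. 2.2. It uses $\Lambda=\lambda(n+1)$ and the values of $\zeta$ and $B$ found below. The set $X$ consists of the points $\overline{S\cap V}$, where $S$ ranges over all prefixes of all the orders produced.

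*Expansion of $m$.* Let $m$ be $J$-tame. Consider the guess given by its partition and by $c_P\le m(a_P)<2c_P$. Define numbers $\xi_I\ge0$ as follows.

- For a part $P$, let $\xi_P=m(a_P)-\sum_{i=0}^\ell(1-\beta)\beta^ic_P$. This lies in $[0;2c_P]$.
- If $I'$ and $I''$ are the left and right halves of a cell of depth less than $\ell$, let $\xi_{I'}=0$ and $\xi_{I''}=m(I')$.

Put $r_I=\xi_I/(b_I+\xi_I)$, so that $b_I/(1-r_I)=b_I+\xi_I$. The sum of $b_I+\xi_I$ over the cells containing a point $t$ telescopes. It equals the value of $m$ at the left endpoint of the cell of depth $\ell$ containing $t$. By (1),
$$\Big|m(t)-\sum_{I\ni t}\frac{b_I}{1-r_I}\Big|\le C\tau^\ell\le\eta.\tag{8}$$

*Admissibility of $r$.* Consider the cells of depth $i$ in a part $P$. By (1), their increments $m(I)$ are at most $2C\tau^ic_P$, and they sum to at most $2Cc_P$. Hence $\sum\xi_I^2\le4C^2\tau^ic_P^2$ over these cells, and this also holds for $i=0$. With $C_1=2C/(1-\beta)$ we get
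$$\sum_{I\subseteq P,\ \mathrm{depth}\ i}(\xi_I/b_I)^2\le C_1^2\tau^i\beta^{-2i}\le C_1^2\beta^{2i}.\tag{9}$$
In particular $r_I\le\min\{C_1\beta^i,\ C_1/(1+C_1)\}$.

Take $i_0\ge1$ with $C_1\beta^{(i_0-1)/2}\le1/2$. Then take $\zeta$ with $1<\zeta\le\beta^{-1/2}$ and $\zeta^{i_0}C_1/(1+C_1)<1$. Use the first bound on $r_I$ when $i\ge i_0$ and the second when $i<i_0$. It follows that all the numbers $r_I\zeta^{d_I}$ are at most a constant smaller than 1. By (9),
$$\sum_Ir_I^2\zeta^{2d_I}\le JC_1^2\sum_{i\ge0}\beta^{i-1}=O(J).$$
So (3) holds with $B=2^{O(J)}$. All constants depend only on $C$ and $\tau$, and Proposition 3 gives the announced running time.

*Conclusion.* With probability at least $1/2$, the run for this guess yields a convex combination of the vectors $g^{\pi^k}(F_r)$ of norm at most $\eta$. Suppose this happens. Let $h:\mathcal D\to[-1;1]$ be submodular and satisfy (2), and put $F=\chi_0+h^\uparrow$.

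By (2) and (8), $|F-F_r|\le2\eta$ on every prefix of every $\pi^k$. The same convex combination of the vectors $g^{\pi^k}(F)$ therefore has all its coordinates in $[-5\eta;5\eta]$. Since $F$ is submodular by Lemma 1, Proposition 1a) gives
$$h(S)=F(S\cup\{\top\})\ge-5(n+2)\eta\qquad\forall S\in\mathcal D.\qquad∎$$

**Lemma 4.** *Let $m:[0;1]\to[\mu;1]$ be continuous and increasing, with $\mu>0$.*

*a) Suppose that $m(I')\ge\gamma\,m(I)$ for each half $I'$ of each dyadic interval $I$, where $0<\gamma\le1/2$. Then $m$ is $J$-tame with $C=1/\gamma$, $\tau=1-\gamma$ and $J=O(\gamma^{-1}\log(2/\mu))$.*

*b) Suppose that $m$ is convex or concave, with slopes at most $M$, where $M\ge1$. Then $m$ is $J$-tame with $C=1$, $\tau=1/2$ and $J=O(\log(2M/\mu))$.*

*Proof.* Let $\mathcal P_j$ be the partition formed by $[0;2^{-j})$ and the intervals $[2^{-i};2^{-i+1})$, $1\le i\le j$.

a) Each halving multiplies the increment of $m$ by at most $1-\gamma$. It is thus enough to check (1) for $i=0$. Take $\mathcal P_j$ with $(1-\gamma)^j\le\mu$. The first part has increment at most $\mu\le m(0)$. A part $[a;2a)$ has increment at most $m(2a)-m(0)\le m(a)/\gamma$.

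b) It is enough that the slopes on each part $P$ be at most $m(a_P)/|P|$. If $m$ is concave, this holds for $\mathcal P_j$ with $2^{-j}M\le\mu$, because the slopes on $[a;2a)$ are at most $m(a)/a$.

Let $m$ be convex. Starting from $[0;1]$, halve an interval $I=[a;b)$ whenever $|I|\,m'_-(b)>m(a)$, where $m'_-$ is the left derivative. The final parts have the required property, so it remains to count the halved intervals. Each has length greater than $\mu/M$. Hence at most $1+\log_2(M/\mu)$ of them have $b=1$.

For any other halved interval, let $I^+=[b;b+|I|)\subseteq[0;1]$. For almost every $t\in I^+$, convexity gives
$$m(t)\le m(a)+2|I|\,m'(t)<3|I|\,m'(t).$$
A point $t$ lies in at most one interval $I^+$ of each length. Summing a geometric series, we obtain
$$\sum_{I:\ t\in I^+}\frac1{|I|}\le6\,\frac{m'(t)}{m(t)}.$$
Integration over $[0;1]$ shows that there are at most $6\ln(1/\mu)$ such intervals. ∎

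### 3.4 Polynomially Solvable Instances

Write $q=\rho\circ w$. By (H2),
$$\rho(W)/W\le\rho(1)\le q\le\rho(W).\tag{10}$$
By (H1), the function $q\cdot(c-f)=cq-v$ is submodular for every constant $c\ge\min f$.

**Proposition 4.** *Assume the hypotheses of Theorem 1 or of Theorem 2. Let $0<\varepsilon\le1$ and $R=\max_{\mathcal D}f-\min_{\mathcal D}f$. With probability at least $1-\delta$, APPROX$(\mathcal D,\varepsilon,\delta)$ returns a point $x$ with $f(x)\ge\max_{\mathcal D}f-\varepsilon R$. Its time is polynomial in $1/\varepsilon$ and in the parameters listed in the corresponding theorem.*

*Proof.* We may assume that $R>0$. Fix a round and put
$$\psi(t)=\frac{f(x^+)-\varphi^{-1}\big(G(x^+)-t\Delta\big)}{R}\in[0;1],\qquad0\le t\le1.$$
Call the round *quiet* if $f(x^-)-\eta R\le f(x)\le f(x^+)+\eta R$ for all $x\in X$. In a quiet round,
$$\Big|\psi(z(x))-\frac{f(x^+)-f(x)}R\Big|\le\eta\qquad\forall x\in X.\tag{11}$$
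A round that is not quiet increases $f(x^+)-f(x^-)$ by more than $\eta R$. There are thus at most $1/\eta$ such rounds.

We now define functions $m$ and $h$. They depend on the earlier rounds but not on the random choices of the current one.

*Case of Theorem 1.* Put
$$m=\frac{\psi+\eta}2,\qquad h=\frac q{2\rho(W)}\Big(\frac{f(x^+)-f}R+\eta\Big).$$
Under (H3b), $\psi$ is convex or concave with slopes at most $M$. So Lemma 4b) applies with $\mu=\eta/2$.

Under (H3a), let $k=\lceil\kappa\rceil+1$. Each half of an interval carries at most a fraction $\kappa/(\kappa+1)$ of the increment of $\varphi$ on that interval. The first and the last $2^{-k}$ of an interval $[a;b]$ thus each carry a fraction at most $(\kappa/(\kappa+1))^k<1/2$. Consequently the preimage of the midpoint of $[\varphi(a);\varphi(b)]$ is at distance at least $2^{-k}(b-a)$ from both $a$ and $b$. So Lemma 4a) applies with $\gamma=2^{-k}$ and $\mu=\eta/2$.

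*Case of Theorem 2.* Here $\psi(t)=t\Delta/R$. Put
$$m(t)=\frac{\max\{\Delta/R,\eta\}}2\cdot\frac{\rho(1+(W-1)t)}{\rho(W)},\qquad h=\frac q{2\rho(W)}\cdot\frac{f(x^+)-f}R.$$
The slopes of $\rho$ on $[1;W]$ are at most $\rho(1)$. Hence $m$ is concave with slopes at most $W$, and Lemma 4b) applies with $\mu=\eta/(2W)$.

In each case $m$ is $J$-tame, for parameters $C,\tau,J$ known to the algorithm and with $2^J$ polynomial. These are the parameters used by APPROX, and the time bound follows from Proposition 2. In each case $h$ is submodular with $|h|\le1$, and (11) implies (2).

Call a round *lucky* if the event of Proposition 2 occurs for $m$. Given the past, this has probability at least $1/2$. By Hoeffding's inequality, more than $1/\eta$ rounds are lucky with probability at least $1-\delta$. One of them is then quiet. In that round $h\ge-5(n+2)\eta$ on $\mathcal D$, so by (10)
$$\max_{\mathcal D}f-f(x^+)\le\big(10W(n+2)+1\big)\eta R\le\varepsilon R.\qquad∎$$

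*Proof of Theorems 1 and 2.* A pair selected by EXACT is never open again. There are therefore at most $(n+2)^2$ iterations and $(n+2)^4$ calls to APPROX. With probability at least $1-\delta$, all these calls succeed. Assuming this, we show that $\mathcal D$ always contains an optimal solution.

Let $f^*=\max_{B_n}f$, and suppose that the current $\mathcal D$ contains an optimal solution. Let $R=f^*-\min_{\mathcal D}f$. If $R=0$ there is nothing to prove, since imposing an open pair leaves $\mathcal D$ nonempty. Assume $R>0$.

The function $k=q\cdot(f^*-f)/\rho(1)$ is submodular and nonnegative. Hence $k(x\vee x')$ and $k(x\wedge x')$ are both at most $k(x)+k(x')$. By (10),
$$f^*-f\le k\le W(f^*-f).$$
For each nonempty $\mathcal D_{ij}$, let $x^{ij}$ maximize $f$ on it, and put $\theta_{ij}=f^*-f(x^{ij})$. Then $\theta_{ij}=0$ if the pair is not open. Every $x\in\mathcal D$ can be written
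$$x=\bigvee_{i:\,x_i=1}\ \bigwedge_{j:\,x_j=0}x^{ij},$$
where the indices range over $0,\dots,n+1$. Applying this to a minimizer of $f$ on $\mathcal D$ gives $R\le W(n+2)^2\max\theta_{ij}$. In other words, some open pair has $\theta_{ij}\ge2\varepsilon R$.

The point returned for that pair has value at most $f^*-2\varepsilon R$. Since $\varphi$ is strictly increasing, the same holds for the pair $(i',j')$ selected in Step 2. The range of $f$ on $\mathcal D_{i'j'}$ is at most $R$, so Proposition 4 gives $\theta_{i'j'}\ge\varepsilon R>0$. Thus the constraint $x_{i'}\le x_{j'}$ removes no optimal solution. ∎

For Corollary 1, take $v=-h$ and replace $\varphi$ by $t\mapsto-\varphi(-t)$, which again satisfies (H3).

## 4 Application to an Additive Clustering Problem

In the additive clustering model of Shepard and Arabie [20], a nonnegative similarity matrix $(s_{ij})$ is approximated by a weighted sum of clusters. It is shown in [12] that the least-squares problem with one cluster amounts to maximizing
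$$f(x)=\frac{\sum_{i<j}s_{ij}x_ix_j}{\sqrt{\big(\sum_ix_i\big)\big(\sum_ix_i-1\big)}}$$
over the points with $\sum_ix_i\ge2$. The algorithm given there reads the matrix.

Suppose instead that the matrix is not disclosed. A proposed cluster only receives a score $\varphi(f(x))$ on an uncalibrated scale.

**Proposition 5.** *If the unknown function $\varphi$ satisfies (H3), with $\kappa$ fixed or $M$ polynomial in $n$, then an optimal cluster can be found from the scores with high probability in polynomial time.*

*Proof.* Fix two variables to 1 in each of the $\binom n2$ possible ways. On the remaining variables the numerator is nonnegative and supermodular. The denominator is $\rho\circ w$, where $\rho(t)=\sqrt{t(t+1)}$ and $w$ is one plus the number of remaining variables equal to 1. The function $\rho$ is concave and increasing with $\rho(0)=0$, so (H1) and (H2) hold with $W=n$. Apply Theorem 1 to each subproblem and keep the best answer. ∎

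The proof applies to any nonnegative supermodular numerator. In particular it allows similarities attached to groups of any size, which cannot all be recovered with polynomially many queries. For such numerators, Theorem 2 also covers the concave size functions of Kawase and Miyauchi [17] when the size function is unknown. One fixes a variable to 1 and takes $w(x)=\sum_ix_i$.

## 5 Discussions: Limitations and Extensions

### 5.1 Limitations

- We do not obtain a polynomial algorithm for an arbitrary increasing $\varphi$, and hence none that uses only comparisons of values. Our proof needs the geometric decay in (9). This fails when $\varphi^{-1}$ may have many sharp steps at unknown places.
- Either $\varphi$ or $\rho$ may be unknown, but not both.
- The running time is polynomial in $W$ and $M$, not in their logarithms.
- The objective $\varphi_0\circ v_0/\rho\circ w$ of [12] is covered by Theorem 1 when its denominator is constant and $\varphi_0$ satisfies (H3). It is covered by Theorem 2 when its numerator and denominator satisfy (H1) and (H2). We do not treat the other cases.
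- The algorithm may err with probability $\delta$, and the degree of its running time is large. We have not tried to reduce it.

### 5.2 Finite Precision

BALANCE may use the samples $y^k_j$ rounded down to $b$ binary digits after the point. To see this, fix all samples but one. Given the earlier orders, each iteration tests the signs of at most $\nu^2$ polynomials of degree at most $D$ in the remaining sample. The whole sequence of orders is therefore constant on each of at most $(2\nu^2D+1)^K$ intervals, some of which may be single points.

The exponential density is at most 1. Rounding the $pK$ samples one at a time thus changes the output with probability at most $pK(2\nu^2D+1)^K2^{-b}$. This is exponentially small for a polynomial $b$. If the oracles return rational numbers of polynomial length, then all numbers handled by the algorithm have polynomial length.

### 5.3 Constrained Problems

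EXACT may be started from any sublattice instead of $B_n$. The proof is unchanged, with $f^*$ the maximum over that sublattice. Theorems 1 and 2 therefore extend to any feasible set given as a union of polynomially many sublattices. An example is $\{x:a\le\sum_ix_i\le n-b\}$ for fixed $a$ and $b$.

## 6 Conclusion

We have shown that the supermodular function inside a composite objective need not be visible. Exact optimization remains possible in randomized polynomial time when the objective contains one unknown function of one variable, under the regularity conditions of Theorems 1 and 2. The reason is that a single family of orders, suitably reweighted, balances the greedy vectors of any prescribed admissible combination of given nonnegative functions.

Three questions are left open.

- Can (H3a) and (H3b) be dropped? This would mean minimizing an arbitrary submodular function in polynomial time from the order of its values alone.
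- Is (BFP) polynomially solvable when $\varphi$ and $\rho$ are both unknown?
- Can the algorithm be made deterministic? Lemma 2 holds only on average, and we do not know how to find a good sample without drawing it.
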